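\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B_d}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T_{n,m}}
\newcommand{\G}{\mathbb G}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
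\newcommand{\lel}{\preccurlyeq}
\newcommand{\tO}{\widetilde O_{\Prob}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-Sample Testing via Entropic Optimal Transport:\\
The Regularization Threshold for Uniform Limit Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the two-sample test of Ma, Liu and Zhuang, which compares the entropic optimal transport (EOT) maps from the uniform law on the unit ball of $\R^d$ to two samples. Their theory fixes the regularization parameter $\eps$. We let $\eps$ and both populations vary with the smaller sample size $n$, and we require only bounded support. For $d\ge4$, we prove that the functional central limit theorem in $L^2$ holds uniformly over all populations when $n\eps^d$ exceeds a power of $\log n$, and that it fails when $n\eps^d\to0$. With one more power of $\eps$ and a lower bound on the variance, we obtain the Gaussian quadratic-form approximation of the statistic, the validity of the weighted bootstrap, and the asymptotic power, again uniformly. In the other direction, for $d\ge7$ and $\eps=n^{-1/(d-2)}$, we construct null distributions under which the test with exponential bootstrap weights rejects with probability tending to one.
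\end{abstract}

\section{Introduction}

\subsection{Literature review on inference with entropic transport maps}

In the two-sample problem one observes independent samples from laws $P$ and $Q$ on $\R^d$ and decides between
\[
H_0:P=Q\qquad\text{and}\qquad H_1:P\ne Q .
\]
Widely used procedures rest on kernels \citep{gretton} or on transport ranks \citep{debsen}. \citet{mlz} proposed to transport one reference law to each sample by EOT and to measure the $L^2$ distance between the two maps. For compactly supported laws and fixed $\eps$, they proved a functional central limit theorem (CLT), derived the null law and local power of their statistic, and justified a weighted bootstrap. They left the regime $\eps\to0$ open. The question matters in practice: for small $\eps$, their simulations show null rejection rates as high as $0.994$ at nominal level $0.05$.

Their proof uses the fixed-$\eps$ theory of \citet{gkrs}; see also \citet{glnw} and \citet{gsh}. As \citet{katowang} point out, the constants in such results are either not tracked or exponential in $1/\eps$.

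The limit theorems available for small $\eps$ require structure. The closest is that of \citet{mordant}, a pointwise CLT for entropic maps with decreasing $\eps$, for $C^4$ densities bounded away from zero on a convex set. \citet{sadhu} treat finitely supported targets in a dual Lipschitz norm. Without regularization, \citet{gms} prove a functional CLT and bootstrap consistency for smooth strongly convex potentials when $d\le3$, and \citet{fengmordant} and \citet{feng} study fluctuations of the matching cost on the flat torus. A homogeneity test, however, should keep its level whether the common law is smooth, discrete, singular, or a mixture of these. We know of no earlier Gaussian approximation of EOT maps with polynomially small $\eps$ in this generality.

\subsection{Our contributions}

Let $n$ be the smaller sample size and put $d_*=\max(d,4)$. In the following list, $\gg$ hides a power of $\log n$.
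\begin{itemize}
\item We prove the $L^2$ functional CLT of \citet{mlz} uniformly over all pairs of laws on a fixed ball, provided that $n\eps^{d_*}\gg1$. No density, smoothness or sample-size balance is assumed.
\item We show that no uniform Gaussian approximation is possible if $d\ge3$ and $n\eps^d\to0$. For $d\ge4$ the threshold is therefore $\eps=n^{-1/d}$, up to logarithms.
\item When $n\eps^{d_*+1}\gg1$, we approximate the law of the statistic under the null and under local alternatives, prove bootstrap validity, and find the asymptotic power. These results are uniform over laws whose variance is bounded below.
\item For $d\ge7$, we show that the exponent $d+1$ in the last condition cannot be lowered to $d-2$: the size of the test can then tend to one.
\end{itemize}

\subsection{The argument at a glance}

Let $k(u,x)$ be the density of the entropic coupling. For an irregular target, $\sup_xk(u,x)$ can be of order $\eps^{-d}$. Our main observation is that its \emph{square} still has integral at most $\eps^{-d}$, up to logarithms, for every target. The reason is that a small sublevel set of a convex potential has a large polar set, and only a few large polar sets fit into a bounded region. Pairing volumes with polar volumes in this way is an idea from polytope approximation \citep{arya}.

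We apply this estimate at every scale between $\eps$ and $1$ to control the inverse of the linearized Schr\"odinger operator. This step extends the spectral gap that \citet{delalande} and \citet{cdv} obtained from log-concavity of the source, and it takes the form of a weighted Nash inequality \citep{bbgm}. The empirical map can then be expanded by moment calculations, and its linear part is coupled with a Gaussian element through a theorem of \citet{emz}.

Section~\ref{sec:eot} fixes notation and assumptions, and Section~\ref{sec:test} recalls the test. Section~\ref{sec:theory} states the limit theorems and Section~\ref{sec:sharp} the counterexamples. All proofs are in the appendices.

\section{Entropic optimal transport}\label{sec:eot}

Let $\rho$ be the uniform law on the closed unit ball $\B$. Fix $R\ge2$ and put $\cX=\{x\in\R^d:|x|\le R\}$. For a law $P$ on $\cX$, the entropic coupling $\pi$ minimizes
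\[
\int\tfrac12|u-x|^2\,d\pi+\eps\,\mathrm{KL}(\pi\,\|\,\rho\otimes P)
\]
over the couplings of $\rho$ and $P$. It is characterized by having a density with respect to $\rho\otimes P$ of the form
\[
k(u,x)=\exp\frac{\ip ux-\varphi(u)-\psi(x)}{\eps},\qquad
\int k(u,x)\,d\rho(u)=\int k(u,x)\,dP(x)=1 .
\]
The potentials can be chosen smooth, with both identities holding everywhere on $\B\times\cX$. Modulo constants they are unique and depend continuously on $P$ in the uniform norm \citep[Lemma~1]{gkrs}. For $(U,X)\sim\pi$, the EOT map and its derivative are
\[
T_P(u)=\E[X\mid U=u]=\nabla\varphi(u),\qquad \eps\nabla^2\varphi(u)=\Cov(X\mid U=u).
\]
In particular, $\varphi$ is convex and $R$-Lipschitz. We regard $T_P$ as an element of $\cH=L^2(\rho;\R^d)$, whose norm is written $\|\cdot\|$.

\medskip\noindent\textbf{Linearization.}
For a signed measure $\nu$ on $\cX$ and a function $F(u,x)$, write
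\[
\nu[F](u)=\int F(u,x)\,d\nu(x),\qquad KF(x)=\int F(u,x)k(u,x)\,d\rho(u).
\]
On functions of $u$ alone, $K$ maps $L^2(\rho)$ to $L^2(P)$ and has adjoint $K^*g=P[kg]$. Put $M=K^*K$ and $A=I-M$. The operator $A$ is invertible on mean-zero functions by Lemma~\ref{lem:heat}. With $k_y=k(\cdot,y)$, define
\[
a_y=A^{-1}(k_y-1),\qquad L^P_y=\eps\nabla a_y,\qquad \Sigma_P=\int L^P_y\otimes L^P_y\,dP(y).
\]
Then $L^P_y$ is the influence function of the map, and $\Sigma_P$ is the covariance operator in \citet[Appendix~B]{mlz}. Both depend on $\eps$.

\begin{assumption}[Bounded support]\label{ass:support}
The numbers $d$ and $R$ are fixed. The laws $P$ and $Q$ are supported in $\cX$ and may depend on $n$.
\end{assumption}

\begin{assumption}[Regularization with exponent $\kappa$]\label{ass:eps}
The deterministic sequence $\eps=\eps_n\in(0,1]$ satisfies $n\eps^{\kappa}/(\log n)^{C_0}\to\infty$, where $C_0$ is a sufficiently large constant depending only on $d$.
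\end{assumption}

\begin{assumption}[Nondegeneracy]\label{ass:var}
The covariance matrices of $P$ and $Q$ have trace at least $1/R$.
\end{assumption}

\begin{remark}[Scope of the assumptions]
Since the laws may change arbitrarily with $n$, every limit below is uniform in $(P,Q)$. Any fixed pair of compactly supported laws other than point masses satisfies Assumptions~\ref{ass:support} and~\ref{ass:var} for some $R$. Multiplying the data and $\eps$ by the same constant multiplies the map by that constant, so every fixed $\eps>0$ is covered.
\end{remark}

\section{Two-sample homogeneity testing problem}\label{sec:test}

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent i.i.d.\ samples from $P$ and $Q$, with empirical measures $P_n$ and $Q_m$. Label the samples so that $m\ge n$; the ratio $m/n$ is unrestricted. With $r=nm/(n+m)$, the statistic of \citet{mlz} is
\[
\cT=r\,\|T_{P_n}-T_{Q_m}\|^2=\|\Delta+\Z\|^2,
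\]
where
\[
\Delta=\sqrt r\,(T_P-T_Q),\qquad \Z=\sqrt r\,\{(T_{P_n}-T_P)-(T_{Q_m}-T_Q)\}.
\]
The linear approximation of $\Z$ and its covariance are
\[
\Y=\sqrt r\Big\{\frac1n\sum_{i=1}^nL^P_{X_i}-\frac1m\sum_{j=1}^mL^Q_{Y_j}\Big\},\qquad
\Sigma=\frac rn\Sigma_P+\frac rm\Sigma_Q .
\]
Let $\G$ be a centered Gaussian element of $\cH$ with covariance $\Sigma$. Under $H_0$ we have $\Delta=0$ and $\Sigma=\Sigma_P$.

\section{Asymptotic theory of the EOT-map test}\label{sec:theory}

We treat in turn the map difference, the statistic and the bootstrap. The law of $\G$ changes with $n$, so the results assert that a distance between two sequences of laws tends to zero.

\subsection{Functional limit theorem and null distribution}

\begin{theorem}[Uniform functional CLT]\label{thm:clt}
Suppose that Assumptions~\ref{ass:support} and~\ref{ass:eps} hold with $\kappa=d_*$. The samples and $\G$ can be defined on one probability space so that, for some $C=C(d)$,
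\[
\|\Z-\Y\|+\|\Y-\G\|=O_{\Prob}\Big(\frac{(\log n)^C}{\sqrt{n\eps^{d_*}}}\Big)=o_{\Prob}(1).
\]
In particular, the L\'evy--Prokhorov distance in $\cH$ between the laws of $\Z$ and $\G$ tends to zero.
\end{theorem}

For fixed $\eps$ and fixed $P=Q$, this is the $L^2$ assertion of \citet[Theorem~4.2]{mlz}, and the null law follows by continuous mapping. That deduction is not available here, because we have no bound on $\|\G\|$ that is uniform in $\eps$. A separate estimate of $\ip{\Y}{\Z-\Y}$ is needed, and ours costs one more power of $\eps$.

\begin{theorem}[Null distribution]\label{thm:null}
Suppose that Assumptions~\ref{ass:support}--\ref{ass:var} hold with $\kappa=d_*+1$, and that $P=Q$. Let $(\omega_j)$ be the eigenvalues of $\Sigma_P$ and let $(Z_j)$ be independent standard normal variables. Then
\[
\sup_{t\in\R}\Big|\Prob(\cT\le t)-\Prob\Big(\sum_j\omega_jZ_j^2\le t\Big)\Big|\to0 .
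\]
\end{theorem}

\subsection{Local alternatives}

The standard deviation of $\|\G\|^2$ is $\sqrt2\,\|\Sigma\|_{\HS}$, where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. We call an alternative local if $\|\Delta\|^2$ is at most of this order. The laws $P$ and $Q$ need not be mutually absolutely continuous.

\begin{theorem}[Distribution under local alternatives]\label{thm:local}
Suppose that Assumptions~\ref{ass:support}--\ref{ass:var} hold with $\kappa=d_*+1$, and that $\|\Delta\|^2=O(\|\Sigma\|_\HS)$. Then
\[
\sup_{t\in\R}\big|\Prob(\cT\le t)-\Prob(\|\G+\Delta\|^2\le t)\big|\to0 .
\]
\end{theorem}

\subsection{Weighted multiplier bootstrap}

Fix a nonnegative variable $\xi$ with $\E\xi=\Var\xi=1$ and $\E\xi^8<\infty$, for example a standard exponential variable. Attach to the observations i.i.d.\ copies of $\xi$ that are independent of the data. Set $P_n^*=\sum_i\xi_i\delta_{X_i}/\sum_i\xi_i$, with $P_n^*=P_n$ if the denominator vanishes, and define $Q_m^*$ likewise. The bootstrap statistic of \citet{mlz} is
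\[
\cT^*=\|\Z^*\|^2,\qquad \Z^*=\sqrt r\,\{(T_{P_n^*}-T_{P_n})-(T_{Q_m^*}-T_{Q_m})\}.
\]
Write $\Prob^*$ for probability given the data. For fixed $\alpha\in(0,1)$, let $c^*_\alpha$ be the conditional $(1-\alpha)$-quantile of $\cT^*$, and let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|\G\|^2$.

\begin{theorem}[Bootstrap validity]\label{thm:boot}
Suppose that Assumptions~\ref{ass:support}--\ref{ass:var} hold with $\kappa=d_*+1$. Then, whether or not $P=Q$,
\[
\sup_{t\in\R}\big|\Prob^*(\cT^*\le t)-\Prob(\|\G\|^2\le t)\big|\to0\quad\text{in probability}.
\]
\end{theorem}

\begin{corollary}[Uniform size and power]\label{cor:power}
Under the assumptions of Theorem~\ref{thm:boot},
\[
\Prob(\cT>c_\alpha^*)-\Prob(\|\G+\Delta\|^2>c_\alpha)\to0 .
\]
The rejection probability tends to $\alpha$ if $P=Q$. It tends to one if the quadratic Wasserstein distance satisfies $W_2(P,Q)\ge3\sqrt{dR\eps}$.
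\end{corollary}

\section{Sharpness of the regularization conditions}\label{sec:sharp}

The first result shows that Theorem~\ref{thm:clt} is optimal for $d\ge4$, apart from the logarithmic factor.

\begin{theorem}[Failure of the functional CLT]\label{thm:failclt}
Let $d\ge3$, $m=n$ and $n\eps^d\to0$. There is a sequence of laws $P=Q$ satisfying Assumptions~\ref{ass:support} and~\ref{ass:var} for which the L\'evy--Prokhorov distance from the law of $\Z$ to the set of all Gaussian laws on $\cH$ has positive lower limit.
\end{theorem}

The example has one rare atom, which contributes a Poisson component to $\Z$. With many rare atoms the test itself fails. If the mass of such an atom changes by $t/n$, the statistic responds in proportion to $|t|$ rather than $t^2$. The bootstrap matches second moments and so underestimates this contribution.

\begin{theorem}[Failure of the bootstrap test]\label{thm:failboot}
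Let $d\ge7$, $m=n$ and $\eps=n^{-1/(d-2)}$. There is a sequence of laws $P=Q$ satisfying Assumptions~\ref{ass:support} and~\ref{ass:var}, and there are numbers $B_n\to\infty$, such that
\[
\cT/B_n\to1,\qquad \cT^*/B_n\to\E|\xi-1|\qquad\text{in probability}.
\]
Hence $\Prob(\cT>c^*_\alpha)\to1$ whenever $\E|\xi-1|<1$. For exponential weights, $\E|\xi-1|=2/e$.
\end{theorem}

\section{Conclusion and discussion}

For $d\ge4$, the Gaussian approximation of empirical EOT maps holds for all boundedly supported populations down to $\eps=n^{-1/d}$, up to logarithms, and no further. The bootstrap test keeps its level uniformly down to $\eps=n^{-1/(d+1)}$, again up to logarithms.

Some questions remain open. For the level of the test, our results leave a gap between the exponents $d-2$ and $d+1$ when $d\ge7$, and we have no counterexample when $d\le6$. For $d\le3$ we do not claim that the exponent $4$ in Theorem~\ref{thm:clt} is optimal. The counterexamples vary with $n$, so a fixed regular law may tolerate smaller $\eps$. Our approximation is in $L^2$, the norm used by the test, whereas the fixed-$\eps$ theory also covers $C^s$ norms and needs fewer moments of $\xi$. Like that theory, ours uses the exact reference law and a deterministic $\eps$.

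\appendix

\section{Proofs of the main results}

Throughout, $n$ is large and
\[
\ell=\log n,\qquad \Lambda=\eps^{-d_*},\qquad \sigma=(\Lambda/n)^{1/2}.
\]
The constants $c$, $C$ and those in $\lesssim$, $\asymp$ depend only on $d$, $R$ and the law of $\xi$. We write $a\lel b$ if $a\lesssim\ell^{j}b$ for some $j=j(d)$, and $\tO(b)$ for $O_\Prob(\ell^jb)$. Only finitely many such $j$ occur. We choose $C_0$ so large that, for each of them, $\ell^j\sigma\to0$ when $\kappa=d_*$ and $\ell^j\sigma/\sqrt\eps\to0$ when $\kappa=d_*+1$. In both cases $\eps\ge1/n$. The norm of $L^p(\rho)$ is $\|\cdot\|_p$, and $|S|$ is the volume of a set $S$.

Besides Rosenthal's inequality and John's ellipsoid theorem, we use three published results.
\begin{itemize}
\item[(BL)] If $\mu\propto e^{-V}\rho$, where $V$ is $C^2$ with positive definite Hessian, then $\Var_\mu f\le\int\ip{(\nabla^2V)^{-1}\nabla f}{\nabla f}\,d\mu$ \citep{bl}. Multiplying the density of $\mu$ by a function bounded above and below costs only a constant factor.
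\item[(EMZ)] Let $S$ be a sum of $n$ i.i.d.\ centered vectors in $\R^D$ with norm at most $\beta$. Then $S$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that $\E|S-G|^2\le\beta^2D(32+2\log_2n)$ \citep[Theorem~1]{emz}.
\item[(CW)] If $V$ is a nonconstant polynomial of degree at most two in Gaussian variables, then $\sup_t\Prob(|V-t|\le s\sqrt{\Var V})\le C\sqrt s$ with an absolute constant \citep{cw}. The bound passes to $L^2$ limits.
\end{itemize}

\subsection{Estimates valid for every target}

\begin{lemma}[Envelope bound]\label{lem:cells}
Let $\varphi$ be any convex $R$-Lipschitz function on $\B$ and let $\tau\in[1/n,1]$. Let $k_x=k(\cdot,x)$ be the $\rho$-density proportional to $\exp\{(\ip ux-\varphi(u))/\tau\}$. Then $\|k_x\|_\infty\lesssim\|k_x\|_2^2$ for $x\in\cX$. Moreover, $\cX$ has a finite Borel partition $(\mathcal C_i)$ with two properties.
\begin{enumerate}
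\item[(i)] The function $\lambda(u)=\sum_i\sup_{x\in\mathcal C_i}k(u,x)$ satisfies $\|\lambda\|_2^2+\|\lambda\|_\infty\lel\tau^{-d}$.
\item[(ii)] For each $i$, all $k_x$ with $x\in\mathcal C_i$ lie within uniform distance $n^{-3}$ of one linear space of dimension $\lel1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: sublevel sets.} Let $\varphi^*(x)=\max_{u\in\B}\{\ip ux-\varphi(u)\}$, with maximizer $u_x$. Put
\[
\Gamma(u,x)=\varphi(u)+\varphi^*(x)-\ip ux\ge0,\qquad S_x(t)=\{u\in\B:\Gamma(u,x)\le t\}.
\]
By convexity,
\begin{equation}\label{eq:dilate}
S_x(jt)-u_x\subset j\,(S_x(t)-u_x),\qquad j\ge1 .
\end{equation}
Hence $\int e^{-\Gamma/\tau}d\rho\asymp\int e^{-2\Gamma/\tau}d\rho\asymp\rho(S_x(\tau))$. This gives $k_x\asymp e^{-\Gamma/\tau}/\rho(S_x(\tau))$ and the first assertion.

For $x\in\cX$, the set $S_x(t)$ contains a ball of radius $c\min(t,1)$, so $\|k_x\|_\infty\lesssim n^d$. Fix $t=C_1\tau\ell$ and write $S_x=S_x(t)$. Take $C_1$ so large that $k_x\le n^{-d-5}$ outside $S_x$. By \eqref{eq:dilate}, $k_x\lel1/|S_x|$ everywhere.

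\emph{Step 2: polar sets.} For any $x\in\R^d$ define
\[
E_x=\{h\in\R^d:|\ip h{u-v}|\le t\ \text{ for all }u,v\in S_x\}.
\]
John's theorem gives $|E_x|\,|S_x|\asymp t^d$. The set $E_x$ contains the ball of radius $t/2$, and for $x\in\cX$ it lies in a ball of radius $C\ell$.

Let $h\in E_x/4$. By \eqref{eq:dilate}, $|\ip h{u-u_x}|\le\max\{t,\Gamma(u,x)\}/4$ for every $u\in\B$. Therefore
\begin{equation}\label{eq:shift}
\Gamma(u,x+h)=\Gamma(u,x)-\ip h{u-u_x}+c_h\qquad\text{with }0\le c_h\le t/4 .
\end{equation}
It follows that $S_{x+h}\subset S_x(2t)$ and $S_x\subset S_{x+h}(2t)$. By \eqref{eq:dilate} again, $E_x/2\subset E_{x+h}\subset2E_x$.

Choose a maximal family of points $x_i\in\cX$ for which the sets $x_i+E_{x_i}/20$ are disjoint. It has $O(n^d)$ members. For any $x\in\cX$, the set $x+E_x/20$ meets some $x_i+E_{x_i}/20$. Comparing both polar sets with the one at a common point gives $E_x\subset4E_{x_i}$, and so $x\in x_i+E_{x_i}/4$. We may thus take a partition with $\mathcal C_i\subset x_i+E_{x_i}/4$.

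\emph{Step 3: proof of (i).} Steps 1 and 2 give
\[
\sup_{x\in\mathcal C_i}k(u,x)\lel t^{-d}|E_{x_i}|\,\mathbf 1\{u\in S_{x_i}(2t)\}+n^{-d-5}.
\]
If $u\in S_{x_i}(2t)$, then \eqref{eq:shift} shows that $\Gamma(u,\cdot)\le3t$ on $x_i+E_{x_i}/20$. These sets are disjoint, so
\[
\lambda(u)\lel1+t^{-d}|V_u|,\qquad V_u=\{x:|x|\le C\ell,\ \Gamma(u,x)\le3t\}.
\]
This proves the bound on $\|\lambda\|_\infty$.

Now write two points of $V_u$ as $x+h$ and $x-h$. By convexity, $u\in S_x(3t)$. Also
\[
\varphi^*(x+h)+\varphi^*(x-h)-2\varphi^*(x)=\Gamma(u,x+h)+\Gamma(u,x-h)-2\Gamma(u,x)\le6t .
\]
For $v,v'\in S_x$ we deduce that $0\le\Gamma(v,x+h)+\Gamma(v',x-h)\le8t-\ip h{v-v'}$. Thus $h\in8E_x$, and Fubini's theorem yields
\[
\int|V_u|^2\,d\rho(u)\lesssim\int_{|x|\le C\ell}|S_x(3t)|\,|8E_x|\,dx\lel t^d .
\]
This proves the bound on $\|\lambda\|_2^2$.

\emph{Step 4: proof of (ii).} For $x\in\mathcal C_i$,
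\[
k(u,x)=k(u_{x_i},x)\,e^{-\Gamma(u,x_i)/\tau}\exp\{\ip{x-x_i}{u-u_{x_i}}/\tau\}.
\]
The first factor is $O(n^d)$, and the last exponent is $O(\ell)$ on $S_{x_i}(2t)$. Outside this set, $k_x\le n^{-d-5}$. Taylor expansion of the last factor therefore approximates $k_x$ to within $n^{-3}$ by $e^{-\Gamma(\cdot,x_i)/\tau}\mathbf 1_{S_{x_i}(2t)}$ times a polynomial of degree $O(\ell)$. Such functions form a space of dimension $O(\ell^d)$.
\end{proof}

From now on $k$ is the entropic density of $P$, and $\lambda\ge1$ and $(\mathcal C_i)$ are given by Lemma~\ref{lem:cells} with $\tau=\eps$. For integers $t\ge1$, let $p_t(u,v)$ be the kernel of the symmetric Markov operator $M^t$. The kernel $p_t-1$ is positive semidefinite, with diagonal
\begin{equation}\label{eq:beta}
\beta_t(u)=p_t(u,u)-1=\big\langle k(u,\cdot)-1,(KK^*)^{t-1}(k(u,\cdot)-1)\big\rangle_{L^2(P)} .
\end{equation}

\begin{lemma}[Spectral gap and return densities]\label{lem:heat}
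For every law $P$ on $\cX$, every $\eps\in(0,1]$ and every mean-zero $g\in L^2(P)$,
\[
\|K^*g\|_2^2\le(1-c\eps)\|g\|_{L^2(P)}^2 .
\]
If $\eps\ge1/n$, the function $N=\lambda+\sum_{t\ge1}t\beta_t$ satisfies $\|N\|_2^2+\|N\|_\infty\lel\Lambda$.
\end{lemma}

\begin{proof}
For $g\in L^2(P)$ let $f=K^*g$, so that $\eps\nabla f(u)=\Cov(X,g(X)\mid U=u)$. For any $\tau>0$, the Cauchy--Schwarz inequality bounds $\eps\ip{(\nabla^2\varphi+\tau I)^{-1}\nabla f}{\nabla f}$ by $\Var(g(X)\mid U=u)$. Hence
\begin{equation}\label{eq:cs}
\eps\int\ip{(\nabla^2\varphi+\tau I)^{-1}\nabla f}{\nabla f}\,d\rho\le\|g\|^2_{L^2(P)}-\|f\|_2^2 .
\end{equation}
Take $\tau=1$ and apply (BL) to $V=\varphi+|u|^2/2$, which has bounded oscillation. The left side of \eqref{eq:cs} is then at least $c\eps\Var_\rho f$. This proves the first claim.

Next let $\tau\in[\eps,1]$ and define the convex $R$-Lipschitz function
\[
\tilde\varphi(u)=\tau\log\int_\cX\exp\{(\ip ux-\varphi^*(x))/\tau\}\,dx .
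\]
The function $\Gamma(u,\cdot)$ is nonnegative, $2$-Lipschitz, and zero at $\nabla\varphi(u)\in\cX$. Thus $|\tilde\varphi-\varphi|\lesssim\tau\ell$. Let $\tilde k_x$ and $\lambda_\tau$ be given by Lemma~\ref{lem:cells} for $(\tilde\varphi,\tau)$. By the definition of $\tilde\varphi$, there is a law $\nu$ on $\cX$ with $\int\tilde k_x\,d\nu(x)=1$ on $\B$. Since
\[
\frac{\tilde\varphi}\tau=\Big(1-\frac1\ell\Big)\frac{\tilde\varphi}\tau+\frac{\varphi+\tau|u|^2/2}{\tau\ell}+O(1),
\]
(BL) gives $\Var_{\tilde k_x\rho}f\lesssim\tau\ell\int\ip{(\nabla^2\varphi+\tau I)^{-1}\nabla f}{\nabla f}\tilde k_x\,d\rho$. Integrate this against $\nu$. Using \eqref{eq:cs} and $\int\tilde k_x(u)\tilde k_x(v)\,d\nu(x)\le\min\{\lambda_\tau(u),\lambda_\tau(v)\}$, we obtain
\[
\|f\|_2^2\le\theta\big(\|g\|_{L^2(P)}^2-\|f\|_2^2\big)+\Big(\int|f|\sqrt{\lambda_\tau}\,d\rho\Big)^2,\qquad\theta=C\tau\ell/\eps .
\]

Take $g=Kp_t(u,\cdot)$ and put $y_t(u)=\|p_t(u,\cdot)\|_2^2=p_{2t}(u,u)$. Then
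\[
(1+\theta)\,y_{t+1}\le\theta y_t+\big(M^{t+1}\sqrt{\lambda_\tau}\big)^2 .
\]
Since $M$ contracts every $L^p(\rho)$, iteration gives
\[
\|y_t\|_p\lesssim n^de^{-(t-1)/(1+\theta)}+\|\lambda_\tau\|_p,\qquad p\in\{2,\infty\}.
\]
For $t\ge C_2\ell^2$, with $C_2$ large, choose $\tau=\min\{1,t\eps/(C_2\ell^2)\}$. For smaller $t$, use $\beta_t\le\beta_1\le\lambda$. As $\beta_t$ decreases in $t$, in all cases
\[
\|\beta_t\|_2^2+\|\beta_t\|_\infty\lel\min(t\eps,1)^{-d}.
\]
By \eqref{eq:beta} and the first claim, $\beta_{t+1}\le(1-c\eps)\beta_t$. The terms with $t>C\ell/\eps$ therefore contribute $O(1)$ to $N$. Summing the others gives $\|N\|_2\lel\eps^{-d/2}+\eps^{-2}$ and $\|N\|_\infty\lel\eps^{-d}+\eps^{-2}$.
\end{proof}

We record some consequences. Put
\[
w(u,x)=(x-T_P(u))k(u,x),\qquad Db(u,x)=b(u)-Kb(x),\qquad d\pi_\nu=k\,d\rho\,d\nu,
\]
so that $\pi_P=\pi$ and $P[w]=0$. Call $F(u,x)$ \emph{centered} if $KF=0$. For mean-zero $b,f\in L^2(\rho)$, define the energy and its dual norm by
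\[
\cE(b)=\ip b{Ab}=\int(Db)^2d\pi,\qquad\|f\|_-^2=\ip f{A^{-1}f}=\sup_b\frac{\ip fb^2}{\cE(b)} .
\]
We have $Ab=P[kDb]$ and $\|Ab\|_2^2\le\cE(b)$. Differentiating $a_y=k_y-1+Ma_y$ shows that $L_y=L_y^P$ satisfies
\begin{equation}\label{eq:L}
L_y=w(\cdot,y)+P[wKa_y]=w(\cdot,y)-P[wDa_y].
\end{equation}
Let $\bar N=KN$. Then $\int\bar N^2dP+\sup\bar N\lel\Lambda$, and $\|k_y\|_\infty\lesssim\|k_y\|_2^2\le\bar N(y)$. Expanding $A^{-1}=\sum_{t\ge0}M^t$ gives, for mean-zero $b$,
\begin{equation}\label{eq:basic1}
\int a_y(u)^2dP(y)\le N(u),\qquad (Mb)(u)^2\le N(u)\cE(b),\qquad\cE(a_y)\le\bar N(y).
\end{equation}
Indeed, the first integral equals $\sum_tt\beta_t(u)$. The second bound follows from $\|p_1(u,\cdot)-1\|_-^2=\sum_{t\ge2}\beta_t(u)$. The third follows from $\cE(a_y)=\|k_y-1\|_-^2$ and $|p_t(u,v)-1|^2\le\beta_t(u)\beta_t(v)$. Writing $b=Ab+Mb$, and using $k(u,y)^2\le\lambda(u)\|k_y\|_\infty$ and \eqref{eq:L}, we also get
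\begin{equation}\label{eq:basic2}
a_y(u)^2\lesssim N(u)\bar N(y),\qquad K(b^2)(y)\lesssim\bar N(y)\cE(b),\qquad\|L_y\|^2\lesssim\bar N(y).
\end{equation}

\subsection{The functional limit theorem}

The proof of Theorem~\ref{thm:clt} uses three lemmas. The first treats the linear term.

\begin{lemma}[Gaussian coupling]\label{lem:couple}
The sum $n^{-1/2}\sum_iL_{X_i}$ can be coupled with $G\sim N(0,\Sigma_P)$ so that their mean squared distance in $\cH$ is $\lel\sigma^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:L}, Lemma~\ref{lem:cells}(ii) and $\|A^{-1}\|_\op\lesssim n$, the vectors $L_y$ with $y\in\mathcal C_i$ lie within $1/n$ of a subspace of $\cH$ of dimension $\lel1$. Let $\tilde L_y$ be the projection of $L_y$ on this subspace. Replacing $L_y$ by $\tilde L_y-\int\tilde L\,dP$ changes the normalized sum by at most $n^{-2}$ in mean square. The same holds for the Gaussian element, realized as an integral against a white noise with intensity $P$.

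Split $\cX$ into the $O(\ell)$ levels $\cX_j=\{2^j\le\bar N<2^{j+1}\}$, discarding those of $P$-measure zero. We have
\[
\sum_i\sup_{\mathcal C_i}\bar N\le\int\lambda N\,d\rho\lel\Lambda .
\]
Hence $\cX_j$ meets $\lel2^{-j}\Lambda$ of the sets $\mathcal C_i$. On $\cX_j$, the vectors $\tilde L_y$ thus span a space of dimension $\lel2^{-j}\Lambda$ and have squared norm $\lesssim2^j$.

Let $q_j=P(\cX_j)$, let $n_j$ count the observations in $\cX_j$, and let $\mu_j$ be the conditional mean of $\tilde L$ on $\cX_j$. The centered sum equals
\[
\sum_j(n_j-nq_j)\mu_j+\sum_j\sum_{i:X_i\in\cX_j}(\tilde L_{X_i}-\mu_j).
\]
Given the counts, the inner sums are independent. By (EMZ), the $j$th can be coupled with $\sqrt{n_j}\,G_j$ with mean squared error $\lel\Lambda$. Here the $G_j$ are independent centered Gaussian vectors, independent of the counts, with the conditional covariances of $\tilde L$. Since $\E(\sqrt{n_j}-\sqrt{nq_j})^2\le1$, replacing $\sqrt{n_j}$ by $\sqrt{nq_j}$ costs $\lesssim2^j\lel\Lambda$.

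The first sum consists of $n$ i.i.d.\ centered vectors of squared norm $\lel\Lambda$ in dimension $O(\ell)$. By (EMZ), it can be coupled with a Gaussian vector, independent of the $G_j$, with mean squared error $\lel\Lambda$. The covariances of the Gaussian terms add up to $n\Cov(\tilde L_{X_1})$. Add the $O(\ell)$ errors and divide by $n$.
\end{proof}

For the nonlinear terms, write $z=(u,x)$ and put
\[
\tilde N(z)=(N+MN)(u)+K(N+MN)(x).
\]
Then $\int\tilde N^2d\pi+\sup\tilde N\lel\Lambda$. Call a bounded function $f(z;y)$ \emph{admissible} if it is centered in $z$, has $P$-mean zero in $y$, and satisfies
\begin{gather}
\int f(z;y)^2dP(y)\lesssim\tilde N(z),\quad f(z;y)^2\lesssim\tilde N(z)\bar N(y),\quad\int f(z;y)^2d\pi(z)\lesssim\bar N(y),\label{eq:adm1}\\
\int\Big(\int f(z;y)h(y)\,dP(y)\Big)^2d\pi(z)\lesssim\frac1\eps\int h^2dP\qquad\text{for all }h\in L^2(P).\label{eq:adm2}
\end{gather}
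By \eqref{eq:basic1}, \eqref{eq:basic2} and the spectral gap, $f(z;y)=Da_y(z)$ is admissible.

A \emph{weight sequence} $(\zeta_i)$ is one of $(1)$, $(\xi_i)$ and $(\xi_i-1)$. A \emph{field} is a random function $F=n^{-1}\sum_i\zeta_if(\cdot;X_i)$ with $f$ admissible. For a signed measure $\gamma$, write $a_\gamma=\int a_y\,d\gamma(y)$ and $L_\gamma=\int L_y\,d\gamma(y)$.

\begin{lemma}[Moment bounds]\label{lem:mom}
Let $\gamma=n^{-1}\sum_i\zeta_i(\delta_{X_i}-P)$, and let $F,F_1,F_2,F_3$ be fields, each with its own weight sequence. Then
\begin{gather}
\E\int F^4\,d(\pi+|\pi_\gamma|)+\E\|a_\gamma\|_4^4+\E\|\gamma[k]\|_4^4\lel\sigma^2/n,\label{eq:m1}\\
\E\|\gamma[kF]\|_-^2+\E\|\gamma[wF]\|^2\lel\sigma^2/n,\label{eq:m2}\\
\E\Big|\int F_1F_2F_3\,d\pi_\gamma\Big|+\E\Big|\int F_1F_2\,d\pi_\gamma\Big|+\E\Big|\int F_1F_2F_3\,d\pi\Big|\lel\frac{\sigma}{n\sqrt\eps}.\label{eq:m3}
\end{gather}
\end{lemma}

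\begin{proof}
The weights are independent of the data and enter only through moments of order at most eight, so we omit them from the notation.

We use the following inequality. Suppose that each Hilbert-valued variable $V_i$ is a sum of functions of at most four of the pairs $(X_j,\xi_j)$, and has conditional mean zero given all pairs other than the $i$th. Then
\begin{equation}\label{eq:dec}
\E\Big\|\sum_iV_i\Big\|^2\le4\sum_i\E\|V_i\|^2 .
\end{equation}
Indeed, the Hoeffding component of $V_i$ indexed by a set $I$ vanishes unless $i\in I$ and $I$ has at most four elements. Orthogonality and the Cauchy--Schwarz inequality give \eqref{eq:dec}.

Let $\gamma_i=\delta_{X_i}-P$, $\pi_i=\pi_{\delta_{X_i}}+\pi$ and $N_i(z)=\tilde N(z)+\bar N(X_i)$. Then
\[
|f(z;X_i)|\lesssim N_i(z)\le n,\qquad\E\int N_i^p\,d\pi_i\lel\Lambda^{p-1}\quad(p=2,3).
\]
Let $F^{(i)}$ be $F$ with its $i$th summand removed. By Rosenthal's inequality and \eqref{eq:adm1}, both $F(z)$ and $F^{(i)}(z)$ have sixth moment $\lesssim(\tilde N(z)/n)^3$. Also $|F-F^{(i)}|\lesssim N_i/n\le(N_i/n)^{1/2}$. This gives the first bound in \eqref{eq:m1}, since $\Lambda/n^2=\sigma^2/n$. The other two follow in the same way, because $a_y(u)$ and $k(u,y)-1$ satisfy the first two bounds of \eqref{eq:adm1} with $N(u)$ in place of $\tilde N(z)$.

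\emph{Proof of \eqref{eq:m2}.} Put $\Psi(\nu,F)=(\nu[kF],\nu[wF])$, with the Hilbert norm that appears in \eqref{eq:m2}. For centered $F$, the Cauchy--Schwarz inequality and \eqref{eq:basic2} give
\[
\|\Psi(P,F)\|^2\lesssim\int F^2d\pi,\qquad\|\Psi(\delta_y,F)\|^2\lesssim\bar N(y)\int F^2d\pi_{\delta_y}.
\]
Decompose
\[
\Psi(\gamma,F)=\frac1n\sum_i\Psi(\gamma_i,F^{(i)})+\frac1{n^2}\sum_i\Psi(\gamma_i,f(\cdot;X_i)).
\]
By \eqref{eq:dec}, the first term has second moment $\lesssim n^{-2}\E\int N_1^2d\pi_1\lel\Lambda/n^2$. The second has variance $\lesssim n^{-3}\E\int N_1^3d\pi_1\lel\Lambda^2/n^3$. Its mean is $n^{-1}\Psi(P,f^\circ)$, where $f^\circ(u,x)=f(u,x;x)$ is centered and $|f^\circ|\lesssim\tilde N$. This mean has squared norm $\lel\Lambda/n^2$.

\emph{Proof of \eqref{eq:m3}.} The first integral is $n^{-1}\sum_i\int F_1F_2F_3\,d\pi_{\gamma_i}$. Replacing each $F_l$ by $F_l^{(i)}$ in the $i$th summand costs $\lesssim\E\int(N_1/n)^2d\pi_1\lel\Lambda/n^2$ in mean. By \eqref{eq:dec}, what remains has second moment $\lesssim n^{-1}\E\int(N_1/n)^3d\pi_1\lel\Lambda^2/n^4$.

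Each of the other two integrals has the form $n^{-3}\sum_{i,j,l}H(X_i,X_j,X_l)$, where $H$ has mean zero in each argument. The kernels $H(y,y',y'')$ are respectively
\[
\int f_1(z;y')f_2(z;y'')\,d\pi_{\delta_y-P}(z)\quad\text{and}\quad\int f_3(z;y)f_1(z;y')f_2(z;y'')\,d\pi(z).
\]
We split the indices into three groups.

For $i\notin\{j,l\}$, apply \eqref{eq:dec} in the index $i$. For the second kernel, also use the adjoint form of \eqref{eq:adm2} for $f_3$. In both cases the second moment is
\[
\lesssim(n\eps)^{-1}\E\int(F_1^{(1)}F_2^{(1)})^2d\pi_1\lel\Lambda/(\eps n^3).
\]

For $i=j\ne l$, and symmetrically for $i=l\ne j$, apply \eqref{eq:dec} in the index $l$. The second moment is at most a constant times
\[
n^{-4}\,\E H(X_1,X_1,X_2)^2+n^{-3}\,\E\big(\E[H(X_1,X_1,X_2)\mid X_2]\big)^2 .
\]
For the first kernel, the first expectation is $\lesssim\E\int N_1^3d\pi_1\lel\Lambda^2$. For the second kernel, \eqref{eq:adm2} and \eqref{eq:adm1} bound it by a multiple of $\eps^{-1}\E\int f_3(z;X_1)^2f_1(z;X_1)^2d\pi\lel\Lambda^2/\eps$. The conditional expectation equals $\int g(z)f_2(z;X_2)\,d\pi$, with $g=f_1^\circ$ or $g=\int f_3f_1\,dP(y)$. In both cases $|g|\lesssim\tilde N$, so by \eqref{eq:adm2} its second moment is $\lel\Lambda/\eps$. The total is again $\lel\Lambda/(\eps n^3)$.

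For $i=j=l$, the mean absolute value is at most $n^{-2}\E|H(X_1,X_1,X_1)|$. For the first kernel the expectation is $\lesssim\E\int N_1^2d\pi_1\lel\Lambda$. For the second it is at most a multiple of
\[
\iint\{\tilde N(z)+\bar N(y)\}(f_1^2+f_2^2)\,d\pi(z)\,dP(y)\lesssim\int\tilde N^2d\pi+\int\bar N^2dP\lel\Lambda .
\]
Since $\{\Lambda/(\eps n^3)\}^{1/2}=\sigma/(n\sqrt\eps)$ and $\sigma\le1$, \eqref{eq:m3} follows.
\end{proof}

Now let $P'$ be $P_n$ or $P_n^*$, and set $\gamma=P'-P$ and $\pi'=\pi_{P'}$. In the second case, $\gamma$ is the measure of Lemma~\ref{lem:mom} with weights $\xi_i$, divided by $\bar\xi=n^{-1}\sum_i\xi_i=1+O_\Prob(n^{-1/2})$. The bounds of that lemma therefore hold in both cases as $\tO$ statements.

Let $a$ be the mean-zero version of $(\varphi_{P'}-\varphi_P)/\eps$, and put
\[
b=a-a_\gamma,\qquad\Theta=\frac{e^{-Da}}{K(e^{-Da})}-1+Da,\qquad\cR=T_{P'}-T_P-L_\gamma .
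\]
The function $\Theta$ is centered, and the entropic coupling of $\rho$ and $P'$ is $(1-Da+\Theta)\pi'$. Its first marginal and its conditional mean give the exact identities
\begin{equation}\label{eq:exact}
Ab=-\gamma[kDa]+P'[k\Theta],\qquad\cR=-P[wDb]-\gamma[wDa]+P'[w\Theta].
\end{equation}

\begin{lemma}[Linearization]\label{lem:lin}
With probability tending to one, $\|a\|_\infty\le1$. Moreover,
\[
\cE(b)^{1/2}+\|Da\|^2_{L^4(\pi')}+\|\cR\|=\tO(\sigma/\sqrt n).
\]
\end{lemma}

\begin{proof}
We use twice that $\sigma^2/n\le\sigma^4\eps^d$.

\emph{Step 1: the empirical energy.} Let $\eta=\gamma[k]$. The logarithm of $1+\eta=P'[k]$ is $(2R/\eps)$-Lipschitz, and $\|\eta\|_4^4=o_\Prob(\eps^d)$ by \eqref{eq:m1}. Hence $\|\eta\|_\infty=o_\Prob(1)$. For mean-zero $f\in L^2(\rho)$,
\[
\int(Df)^2d\pi_\gamma=\int\eta\,\{(Af)^2+2\,Af\,Mf\}\,d\rho+\int\{K((Mf)^2)-(Kf)^2\}\,d\gamma .
\]
By \eqref{eq:basic1}, the first integral is at most $\{\|\eta\|_\infty+2\|\eta\sqrt N\|_2\}\cE(f)$ in absolute value, and $\E\|\eta\sqrt N\|_2^2\lel\sigma^2$ before division by $\bar\xi$.

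Consider the quadratic forms $K((Mf)^2)(y)$ and $(Kf(y))^2$ on the Hilbert space with squared norm $\cE$. They are nonnegative, and by \eqref{eq:basic1} they have trace at most $\bar N(y)$. The same bound holds for their Hilbert--Schmidt norms. Since $\int\bar N^2dP\lel\Lambda$, the second integral is a form of Hilbert--Schmidt norm $\tO(\sigma)$. Thus, with probability tending to one,
\begin{equation}\label{eq:good}
\|\eta\|_\infty\le1,\qquad\Big|\int(Df)^2d\pi_\gamma\Big|\le\tfrac14\cE(f)\quad\text{for all }f .
\end{equation}
On this event, polarization gives $\|\gamma[kDf]\|_-\le\cE(f)^{1/2}/4$. Also $\|P'[kF]\|_-+\|P'[wF]\|\lesssim\|F\|_{L^2(\pi')}$ for centered $F$.

\emph{Step 2: an a priori estimate.} Put
\[
\Xi=\|\gamma[kDa_\gamma]\|_-+\|\gamma[wDa_\gamma]\|+\|a_\gamma\|_4^2 .
\]
By Lemma~\ref{lem:mom}, $\Xi=\tO(\sigma/\sqrt n)$. Assume \eqref{eq:good} and $\|a\|_\infty\le c_0$, where $c_0\le1$ is a small constant. Then $|\Theta|\lesssim(Da)^2+K((Da)^2)$, and \eqref{eq:exact} gives
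\[
\cE(b)^{1/2}=\|Ab\|_-\le\Xi+\tfrac14\cE(b)^{1/2}+C\|Da\|^2_{L^4(\pi')} .
\]
At each point either $|Da|\le2|Da_\gamma|$ or $|Da|\le2|Db|$. Hence $(Da)^4\lesssim(Da_\gamma)^4+c_0^2(Db)^2$. The first marginal of $\pi'$ is at most $2\rho$, so
\[
\|Da\|^2_{L^4(\pi')}\lesssim\Xi+c_0\,\cE(b)^{1/2}.
\]
For small $c_0$, these inequalities and \eqref{eq:exact} yield
\begin{equation}\label{eq:apriori}
\cE(b)^{1/2}+\|Da\|^2_{L^4(\pi')}+\|\cR\|\lesssim\Xi .
\end{equation}

\emph{Step 3: continuation.} Write $a=a_\gamma+Mb+Ab$. Under the assumptions of Step 2, \eqref{eq:basic1} gives $\|Mb\|_\infty\lel\sqrt\Lambda\,\Xi=\tO(\sigma^2)$. When this is below $c_0/4$,
\[
\rho(|a|>c_0/2)\lesssim\|a_\gamma\|_4^4+\cE(b)\lesssim\Xi^2=o_\Prob(\eps^d).
\]
But $a$ is $(2R/\eps)$-Lipschitz, so $\|a\|_\infty=c_0$ would force $\rho(|a|>c_0/2)\gtrsim\eps^d$. Hence $\|a\|_\infty\ne c_0$ on an event whose probability tends to one, defined by \eqref{eq:good} and an upper bound on $\Xi$.

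Both conditions persist when $\gamma$ is replaced by $t\gamma$ with $0\le t\le1$. The corresponding function $a$ is continuous in $t$ and vanishes at $t=0$. Its norm never equals $c_0$, so it is below $c_0$ at $t=1$, and \eqref{eq:apriori} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Apply Lemmas~\ref{lem:couple} and~\ref{lem:lin} to each sample, with independent couplings. For the second sample $n$ is replaced by $m$, and $(\log m)^j/\sqrt m\lesssim(\log n)^j/\sqrt n$. Since $r\le n\le m$, we get $\|\Z-\Y\|+\|\Y-\G\|=\tO(\sigma)$.
\end{proof}

\subsection{The statistic and the bootstrap}

Two more lemmas are needed. The first controls the inner product of the linear term with the remainder.

\begin{lemma}[Cross term]\label{lem:cross}
Let $W=n^{-1}\sum_i\zeta_iL_{X_i}$ for a weight sequence $(\zeta_i)$, and let $s_P=1+\|\Sigma_P\|_\op^{1/2}$. For either choice of $P'$,
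\[
\ip W\cR=\tO\Big(\frac{s_P\,\sigma}{n\sqrt\eps}\Big).
\]
\end{lemma}

\begin{proof}
For $V\in\cH$ put $e_V(x)=\ip V{w(\cdot,x)}$. This function has $P$-mean zero, and $\|e_V\|_{L^2(P)}\lesssim\|V\|$. Define
\begin{gather*}
V^\flat(u,x)=V(u)\cdot(x-T_P(u))-e_V(x),\\
g_V=A^{-1}P[kV^\flat]=-\int a_y\,e_V(y)\,dP(y),\qquad V^\sharp=V^\flat-Dg_V .
\end{gather*}
Both $V^\flat$ and $V^\sharp$ are centered. The function $Dg_V$ is the projection of $V^\flat$ on the range of $D$ in $L^2(\pi)$, so $\|V^\sharp\|_{L^2(\pi)}\lesssim\|V\|$. By \eqref{eq:basic1}, the linear functional $V\mapsto g_V(u)$ has norm $\lesssim\sqrt{N(u)}$. Therefore
\[
\int g_{L_y}(u)^2dP(y)\lesssim\|\Sigma_P\|_\op N(u),\qquad g_{L_y}(u)^2\lesssim N(u)\bar N(y).
\]
By \eqref{eq:L}, $|L_y(u)|\lesssim k(u,y)+M|a_y|(u)$. Finally, $\|\int L_yh(y)\,dP\|\le s_P\|h\|_{L^2(P)}$. Together with \eqref{eq:basic1} and \eqref{eq:basic2}, these bounds show that $L_y^\sharp/s_P$ is admissible. Thus $W^\sharp/s_P$ is a field.

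We have $\ip W{P[wDb]}=\int W^\flat Db\,d\pi=\ip{g_W}{Ab}$. Substituting both identities of \eqref{eq:exact} gives
\[
\ip W\cR=-\int W^\sharp Da\,d\pi_\gamma+\int W^\sharp\Theta\,d\pi' .
\]
When $\|a\|_\infty\le1$,
\[
\Theta=\tfrac12(Da)^2-\tfrac12K((Da)^2)+O\big(|Da|^3+K(|Da|^3)\big).
\]
The second term depends only on $x$ and integrates to zero against $W^\sharp$. Also $(Da)^2-(Da_\gamma)^2=Db\,(Da+Da_\gamma)$. By H\"older's inequality, $\ip W\cR$ therefore differs from
\[
-\int W^\sharp Da_\gamma\,d\pi_\gamma+\frac12\int W^\sharp(Da_\gamma)^2\,d(\pi+\pi_\gamma)
\]
by at most a constant times
\[
\|\gamma[kW^\sharp]\|_-\,\cE(b)^{1/2}+|W^\sharp|_4\big\{|Da|_4^3+(|Da|_4+|Da_\gamma|_4)\,\cE(b)^{1/2}\big\},
\]
where $|\cdot|_4$ is the norm of $L^4(\pi')$. By \eqref{eq:m1}, \eqref{eq:m2} and Lemma~\ref{lem:lin}, this error is $\tO(s_P\sigma^2/n)$. The three main terms are bounded by \eqref{eq:m3}.
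\end{proof}

The next lemma is an application of Lindeberg's replacement method.

\begin{lemma}[Invariance of the squared norm]\label{lem:lind}
Consider a triangular array of independent centered elements $W_i$ of $\cH$ with total covariance $S$, and let $G\sim N(0,S)$. If $\sum_i\E\|W_i\|^4=o(\|S\|_\HS^2)$ and $\|\Delta\|^2=O(\|S\|_\HS)$, then the Kolmogorov distance between $\|\Delta+\sum_iW_i\|^2$ and $\|\Delta+G\|^2$ tends to zero.
\end{lemma}

\begin{proof}
Normalize $\|S\|_\HS=1$ and let $\theta=\sum_i\E\|W_i\|^4\to0$. Replace the $W_i$ one at a time by independent Gaussian elements $W_i'$ with the same covariances $S_i$. Note that $\E\|W_i'\|^4\le3\E\|W_i\|^4$. At step $i$, let $V_i$ be the sum of $\Delta$ and the other summands. For $W\in\{W_i,W_i'\}$, put $s_i=2\ip{V_i}W$ and $t_i=\|W\|^2$.

We have $\E s_i^2\le4\ip{S_i\Delta}\Delta+4\tr(SS_i)$. For fixed $h$, we also have $\E\ip{V_i}h^4\lesssim(1+\|\Delta\|^4+\theta)\|h\|^4$. Hence $\sum_i\E s_i^2=O(1)$ and $\sum_i\E(s_i^4+t_i^2)=O(\theta)$. If $\chi$ has three bounded derivatives and $v=\|V_i\|^2$, then
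\[
\chi(v+s_i+t_i)=\chi(v)+(s_i+t_i)\chi'(v)+\tfrac12s_i^2\chi''(v)+O(|s_i|^3+|s_i|t_i+t_i^2).
\]
The explicit terms have the same expectation for $W_i$ and $W_i'$. By the Cauchy--Schwarz inequality, the expected errors sum to $O(\sqrt\theta)$, uniformly over translates of $\chi$. Since $\Var\|\Delta+G\|^2\ge2$, (CW) lets us pass from smooth functions to indicators of half-lines.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:null} and~\ref{thm:local}]
Integrating \eqref{eq:L} over $\rho$ gives
\[
\int L_y\,d\rho=y-\int T_Pk_y\,d\rho+\int T_P\,Aa_y\,d\rho=y-\int x\,dP(x).
\]
Testing $\Sigma_P$ on constant unit vectors and using Assumption~\ref{ass:var}, we find $\|\Sigma_P\|_\op\ge1/(dR)$. Since $r/n\ge1/2$, it follows that $\|\Sigma\|_\HS\ge\|\Sigma\|_\op\gtrsim1$.

Expand $\ip\Y{\Z-\Y}$ according to the two samples. Terms from the same sample are bounded by Lemma~\ref{lem:cross}, and both $(r/n)s_P$ and $(r/m)s_Q$ are $\lesssim\|\Sigma\|_\op^{1/2}$. In a term from different samples, the linear factor is centered, is independent of the remainder, and has covariance at most $\Sigma$. By Lemma~\ref{lem:lin}, such a term is $\tO(\|\Sigma\|_\op^{1/2}\sigma)$. Consequently
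\begin{equation}\label{eq:red}
\|\Z-\Y\|=o_\Prob(1),\qquad\ip\Y{\Z-\Y}=o_\Prob(\|\Sigma\|_\HS).
\end{equation}
If $\|\Delta\|^2=O(\|\Sigma\|_\HS)$, this gives $\cT=\|\Delta+\Y\|^2+o_\Prob(\|\Sigma\|_\HS)$.

Write $\Y=\sum_{i\le n+m}W_i$, with one summand for each observation. By \eqref{eq:basic2},
\begin{equation}\label{eq:fourth}
\sum_i\E\|W_i\|^4\lel\sigma^2 .
\end{equation}
Lemma~\ref{lem:lind} and (CW) now prove Theorem~\ref{thm:local}. Taking $\Delta=0$ and diagonalizing $\Sigma$ proves Theorem~\ref{thm:null}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Let $\cR$ and $\cR^*$ be the remainders for $P_n$ and $P_n^*$. Then
\[
T_{P_n^*}-T_{P_n}=\frac1n\sum_i(\xi_i-1)L_{X_i}+\cR^*-\cR+\Big(\frac1{\bar\xi}-1\Big)\frac1n\sum_i\xi_iL_{X_i}.
\]
By \eqref{eq:basic2}, $\tr\Sigma_P\lel\sqrt\Lambda$. Both averages in the display thus have squared norm $\tO(\sigma/\sqrt n)$. The last term has squared norm $\tO(\sigma n^{-3/2})$, and its inner product with the first is $\tO(\sigma/n)$. Lemmas~\ref{lem:lin} and~\ref{lem:cross} apply to $\cR$ and $\cR^*$. Hence \eqref{eq:red} holds for $\Z^*$ and $\Y^*=\sum_{i\le n+m}(\xi_i-1)W_i$, under the joint law of data and weights. By Markov's inequality, $\cT^*-\|\Y^*\|^2$ is also conditionally negligible on the scale $\|\Sigma\|_\HS$.

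Given the data, $\Y^*$ has covariance $\hat\Sigma=\sum_iW_i\otimes W_i$. By \eqref{eq:fourth},
\[
\E(\tr\hat\Sigma-\tr\Sigma)^2+\E\|\hat\Sigma-\Sigma\|_\HS^2\lel\sigma^2 .
\]
Lemma~\ref{lem:lind}, applied conditionally, shows that $\|\Y^*\|^2$ is close in Kolmogorov distance to $\sum_j\hat\omega_jZ_j^2$, where $\hat\omega_j$ are the ordered eigenvalues of $\hat\Sigma$. If $\omega_j$ are those of $\Sigma$, the Hoffman--Wielandt inequality bounds the conditional second moment of $\sum_j(\hat\omega_j-\omega_j)Z_j^2$ by
\[
(\tr\hat\Sigma-\tr\Sigma)^2+2\|\hat\Sigma-\Sigma\|_\HS^2=o_\Prob(1).
\]
An application of (CW) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
It suffices to argue along subsequences. We may assume that $\omega_j/\|\Sigma\|_\HS\to w_j$ for every $j$. By Lindeberg's theorem for the small eigenvalues, $(\|\G\|^2-\tr\Sigma)/\|\Sigma\|_\HS$ then converges in law to a variable $w_0Z_0+\sum_{j\ge1}w_j(Z_j^2-1)$ of variance two. This law has no atoms and its support is an interval, so its quantiles are unique. Theorem~\ref{thm:boot} gives
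\[
c_\alpha^*-c_\alpha=o_\Prob(\|\Sigma\|_\HS),\qquad c_\alpha=\tr\Sigma+O(\|\Sigma\|_\HS).
\]
If $\|\Delta\|^2/\|\Sigma\|_\HS$ is bounded, the first claim follows from The\-o\-rem~\ref{thm:local} and (CW). If this ratio diverges, \eqref{eq:red} and Lemma~\ref{lem:lind}, applied with zero shift, give
\[
\cT=\tr\Sigma+\|\Delta\|^2+O_\Prob\big(\|\Delta\|\,\|\Sigma\|_\HS^{1/2}+\|\Sigma\|_\HS\big).
\]
The same expansion holds for $\|\G+\Delta\|^2$, so both probabilities tend to one. The case $\Delta=0$ gives the level.

Finally, the divergence theorem gives $\E|X-T_P(U)|^2=\eps\int\tr\nabla^2\varphi\,d\rho\le dR\eps$. Hence
\[
W_2(P,Q)\le\|T_P-T_Q\|+2\sqrt{dR\eps}.
\]
Under the stated separation, $\|\Delta\|^2\gtrsim n\eps$, whereas $\|\Sigma\|_\HS\le\tr\Sigma\lel\sqrt\Lambda$. The ratio diverges by Assumption~\ref{ass:eps}.
\end{proof}

\section{Construction of the counterexamples}

For a finitely supported target $\nu$, the conditional probability of an atom $x$ given $U=u$ has the form
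\[
\theta_x(u)\propto\exp\{(\ip ux-b_x)/\eps\},\qquad\int\theta_x\,d\rho=\nu\{x\},\qquad T_\nu=\sum_xx\,\theta_x .
\]
We call the numbers $b_x$ the \emph{offsets} of $\nu$. Conversely, any choice of offsets defines a target by these formulas.

\begin{proof}[Proof of Theorem~\ref{thm:failclt}]
Let $v_0,\dots,v_d$ be unit vectors forming a regular simplex centered at the origin. Let $P=Q$ give mass $1/n$ to the origin and share the rest equally among the $v_l$. Let $\mathcal V_l$ be the cone on which $\ip u{v_l}$ is the largest of these $d+1$ linear functions.

Let $\nu$ be either empirical measure. With probability tending to one it charges every $v_l$. There are then $u_\nu\in\R^d$ and $s\in[-\infty,\infty)$ such that the conditional probabilities of $v_l$ and of the origin are proportional to $\exp\{\ip{u-u_\nu}{v_l}/\eps\}$ and $e^{s/\eps}$. Integration gives
\[
\nu\{v_l\}=\rho(u_\nu+\mathcal V_l)+O(\eps+\nu\{0\}).
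\]
Choose $l$ with $-u_\nu\in\mathcal V_l$. Then $u_\nu+\mathcal V_l$ contains $\mathcal V_l$, and at least one facet has moved by a distance $\gtrsim|u_\nu|$. Hence $\rho(u_\nu+\mathcal V_l)\ge1/(d+1)+c\min(|u_\nu|,1)$. Since $d\ge3$, it follows that
\[
|u_\nu|=O_\Prob(n^{-1/2}+\eps)=o_\Prob(n^{-1/d}).
\]
Moreover, $\theta_0(u)\le\min\{1,\exp((s-c|u-u_\nu|)/\eps)\}$, so $\nu\{0\}\lesssim(s_++\eps)^d$. If $\nu\{0\}=1/n$, this forces $s\ge2c_1n^{-1/d}$ for a constant $c_1>0$.

Let $O$ be the ball of radius $c_1n^{-1/d}$ about the origin. Let $e\in\cH$ be the unit vector equal to $v_l\,\rho(O)^{-1/2}$ on $O\cap\mathcal V_l$ and to zero outside $O$. Both $|u_\nu|$ and $\eps$ are negligible compared with the radius of $O$. Therefore $\rho(O)^{-1/2}\ip{T_\nu}e$ is $1+o_\Prob(1)$ when $\nu\{0\}=0$, and is $o_\Prob(1)$ when $\nu\{0\}=1/n$.

The two counts at the origin are independent and asymptotically Poisson with mean one. Thus $\ip\Z e$ lies within $o(1)$ of each of the numbers $0$ and $(c_1^d/2)^{1/2}$ with probability at least $\exp(-2)-o(1)$. No sequence of normal laws on $\R$ has this property, even along a subsequence. Since $\ip\cdot e$ is $1$-Lipschitz and maps Gaussian laws to normal laws, the theorem follows.
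\end{proof}

The proof of Theorem~\ref{thm:failboot} uses a consequence of the spectral gap.

\begin{lemma}[Stability on a finite set]\label{lem:finite}
Let $\nu_0$ and $\nu_1\ge\nu_0/2$ be laws with the same finite support in $\cX$, and put $\chi^2=\sum_x(\nu_1\{x\}-\nu_0\{x\})^2/\nu_0\{x\}$. Then $\|T_{\nu_1}-T_{\nu_0}\|^2\lesssim\chi^2/\eps$. Modulo a common constant, the offsets of $\nu_0$ and $\nu_1$ differ by $\lesssim\chi/\min_x\nu_0\{x\}^{1/2}$.
\end{lemma}

\begin{proof}
Along $\nu_t=(1-t)\nu_0+t\nu_1$, differentiation of $\int\theta_x\,d\rho=\nu_t\{x\}$ gives
\[
h:=\dot\nu_t/\nu_t=-(I-KK^*)\dot b/\eps .
\]
Lemma~\ref{lem:heat} makes this relation invertible modulo constants, which also justifies the differentiation. It gives $\Var_{\nu_t}\dot b\lesssim\|h\|^2_{L^2(\nu_t)}\le2\chi^2$. Since $\dot T=-\Cov(X,\dot b_X/\eps\mid U)$, it also gives
\[
\|\dot T\|^2\lesssim\E\Var(\dot b_X/\eps\mid U)=\ip h{(I-KK^*)^{-1}h}_{L^2(\nu_t)}\lesssim\chi^2/\eps .
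\]
Integrate over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failboot}]
Put $q=\lceil\eps^{-7/20}\rceil$, $J=q^4/\ell$ and $\eta=C_3\eps\ell$, where $C_3$ is a large constant. As $n=\eps^{2-d}$ and $d\ge7$,
\begin{equation}\label{eq:scales}
\frac q\eps=o(J),\quad J^2\le n,\quad\frac q{\sqrt n}=o(\eps),\quad n^{-1/d}=o(q^{-2}),\quad q^4\eta^d=o(1/n).
\end{equation}

\emph{Step 1: a potential with few pieces and many vertices.} Write $u=(u_1,\dots,u_4,u'')\in\R^4\times\R^{d-4}$. Let $v_1,\dots,v_{d-3}$ be unit vectors forming a centered regular simplex in $\R^{d-4}$, let $e_1,\dots,e_4$ be the standard basis of $\R^4$, and fix a small $c_2>0$. The \emph{main atoms} are
\[
(c_2je_l/q,\ v_l)\quad(l\le4,\ 0\le j\le q),\qquad(0,v_l)\quad(4<l\le d-3).
\]
Give the atom $x=(x',v_l)$ the offset $b_x=|x'|^2/2$. Let $P_0$ be the resulting law, and put $\Phi(u)=\max_x\{\ip ux-b_x\}$.

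Each of these affine functions exceeds all the others by $\gtrsim q^{-2}$ on a set of measure $\gtrsim1/q$. To see this, take $u''$ near $v_l/2$ and, if $l\le4$, take $u_l$ within $c_2/(4q)$ of $c_2j/q$. Since $\eta=o(q^{-2})$, each of the $O(q)$ main atoms has mass $\gtrsim1/q$.

Choose each of $u_1,\dots,u_4$ among the $q$ midpoints $c_2(j+\frac12)/q$. For each $l\le4$, two neighboring atoms then tie for the maximum within group $l$. A unique $u''$, of norm $\lesssim c_2^2$, makes the maxima of all $d-3$ groups equal. This produces $q^4$ \emph{vertices} in $\B/2$, at mutual distances at least $c_2/q$. At each vertex exactly $d+1$ atoms attain the maximum $\Phi$; call them active. They span a simplex of volume $\asymp q^{-4}$.

Call the barycenter $z$ of the active atoms a \emph{rare atom}, and denote the vertex by $u_z$. Let $\mu_z\asymp1$ be the average of $|x-z|^2$ over the active atoms, and put
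\[
\Phi_z(u)=\Phi(u)-\Phi(u_z)-\ip z{u-u_z}\ge\max_{x\ \mathrm{active}}\ip{x-z}{u-u_z}.
\]
The $d+1$ linear forms on the right sum to zero. The set where they are all at most $s$ is a simplex of volume $\asymp q^4s^d$ and diameter $\lesssim qs$. For $s=o(q^{-2})$ it lies in $\B$, and on it every inactive atom falls short of the maximum by $\gtrsim q^{-2}$. It then equals $\{\Phi_z\le s\}$, and these simplices are disjoint for different $z$. Write $S_z(p)$ for the one with $\rho$-measure $p$.

The active atoms divide $S_z(p)$ into $d+1$ parts of equal volume. On each part $T_{P_0}$ is within $o(1)$ of the corresponding atom, except on a set of volume $\lesssim q^4s^{d-1}\eta$. By the last relation in \eqref{eq:scales}, uniformly in $z$ and $p\le2J/n$,
\begin{equation}\label{eq:cell}
\int_{S_z(p)}|z-T_{P_0}|^2\,d\rho=\mu_zp+o(p+1/n).
\end{equation}

Let $P=Q$ be the mixture of $P_0$, with weight $1-J/n$, and the uniform law on the rare atoms, with weight $J/n$. For small $c_2$ the $d-3$ groups have nearly equal masses. Hence $P$ is supported in the ball of radius $2$, and its covariance has trace at least $1/2$.

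\emph{Step 2: the main atoms contribute little.} Let $\nu$ be any of $P_n,Q_n,P_n^*,Q_n^*$. With probability tending to one, $\nu$ charges all main atoms and at most $2J$ rare atoms, and the latter have total mass at most $2J/n$. Let $\nu^\circ$ be the law on the main atoms that has the same offsets there as $\nu$. Then $\nu^\circ\ge\nu$ on the main atoms, with total excess at most $2J/n$. Thus, for the pair $(P_0,\nu^\circ)$,
\[
\chi^2=O_\Prob\big(q/n+q(J/n)^2\big)=O_\Prob(q/n).
\]
In particular, $\nu^\circ\ge P_0/2$ with probability tending to one. Lemma~\ref{lem:finite} and \eqref{eq:scales} give
\begin{equation}\label{eq:mainpart}
\|T_{\nu^\circ}-T_{P_0}\|^2=o_\Prob(J/n).
\end{equation}
They also show that, after normalization, the main offsets of $\nu$ are $|x'|^2/2+o_\Prob(\eps)$, uniformly in $x$.

\emph{Step 3: each observed rare atom occupies a simplex.} For a rare atom $z$ charged by $\nu$, with offset $b_z$, define the number $s_z$ by $\ip uz-b_z-\Phi(u)=s_z-\Phi_z(u)$. By Step 2, the conditional odds of $z$ against all main atoms together are
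\[
\exp\{(s_z-\Phi_z(u))/\eps+O(\ell)\}.
\]
For large $C_3$, they exceed $n^2$ on $\{\Phi_z\le s_z-\eta\}$ and are below $n^{-2}$ outside $\{\Phi_z\le s_z+\eta\}$. The first set has measure at most $4J/n=o(q^4/n)$, because the rare atoms have total mass at most $2J/n$. Hence $s_z\le2n^{-1/d}$. By \eqref{eq:scales}, the sets $\{\Phi_z\le s_z+\eta\}$ are disjoint simplices, and so $\theta_z\ge1-2n^{-2}$ on $\{\Phi_z\le s_z-\eta\}$.

The shell between the two simplices has measure
\[
\lesssim q^4\{(s_z+\eta)_+^d-(s_z-\eta)_+^d\}=o(\nu\{z\}+1/n),
\]
since $q^4(s_z-\eta)_+^d\lesssim\nu\{z\}$ and $q^4\eta^d=o(1/n)$. As $\int\theta_z\,d\rho=\nu\{z\}$, we obtain, uniformly in $z$,
\[
\|\theta_z-\mathbf 1_{S_z(\nu\{z\})}\|_1=o(\nu\{z\}+1/n).
\]
Now $T_\nu=T_{\nu^\circ}+\sum_z\theta_z(z-T_{\nu^\circ})$, and $\sum_z|\theta_z-\mathbf 1_{S_z(\nu\{z\})}|\le2$. Together with \eqref{eq:mainpart}, this gives
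\begin{equation}\label{eq:structure}
\Big\|T_\nu-T_{P_0}-\sum_z(z-T_{P_0})\mathbf 1_{S_z(\nu\{z\})}\Big\|^2=o_\Prob(J/n).
\end{equation}

\emph{Step 4: the two statistics.} The pooled sample contains $2J(1+o_\Prob(1))$ rare observations. Only $O_\Prob(J^2/q^4)=o_\Prob(J)$ of them share their value with another observation, and the weights of these also sum to $o_\Prob(J)$. Every other rare observation has its own vertex. There it has mass $1/n$ in its own sample, mass zero in the other sample, and bootstrap mass $\xi_i/(n\bar\xi)$.

The simplices $S_z(p)$ are nested in $p$, and $r=n/2$. By \eqref{eq:cell} and \eqref{eq:structure},
\[
\cT=\frac12\sum_i\mu_{z_i}+o_\Prob(J),\qquad\cT^*=\frac12\sum_i\mu_{z_i}|\xi_i-1|+o_\Prob(J),
\]
where both sums run over the rare observations $z_i$ of the pooled sample. The law of large numbers gives the two limits with $B_n=Jq^{-4}\sum_z\mu_z\asymp J$. The second limit implies that $c_\alpha^*/B_n\to\E|\xi-1|$ in probability, and the last assertion follows.
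\end{proof}

\end{document}
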